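\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\all}{all}
\DeclareMathOperator{\tight}{tight}

\begin{document}
\title{Universal $\cL$-Lipschitz ResNets: Exact Conditions on the Activation Function and the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep residual networks (ResNets) can be made $\cL$-Lipschitz by imposing a Linear Matrix Inequality (LMI) on their weights. This paper determines exactly when the certified networks can approximate every $\cL$-Lipschitz map $\R^d\to\R^d$, $d\ge2$. Let the activation $\sigma$ have slopes in $[m,L]$, and allow any number of blocks, any inner width and any fixed bound on the inner depth. Then universality holds if and only if the state dimension is at least $2d+1$ and at least one of the weights $\sigma'-m$ and $L-\sigma'$ is not doubling. In that case, one neuron per block and a closed-form constraint suffice. ReLU, Tanh, Softplus and Hardswish meet the condition on the activation. GELU, SiLU and Mish do not: whatever their size and however large $\cL$ is, their certified networks cannot approximate $\frac12\sin t$ on a sufficiently long interval. It also follows that the minimum width of universal spectrally normalized ReLU networks is exactly $2d+1$, and that with a smaller state no number of residual blocks can replace deep inner layers.
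\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ bound} on the Lipschitz constant of a neural network converts its classification margin into a guaranteed radius of robustness against adversarial perturbations \cite{Tsuzuku}. Networks for safety-critical tasks are therefore often built to satisfy such a bound by design. This is only useful if the constrained network can still express the function to be learned.

Available constructions include spectral normalization \cite{Miyato} and Convex Potential Layers \cite{Meunier}. Araujo et al.\ \cite{Araujo} showed that these are solutions of an LMI of the type introduced in \cite{Fazlyab}. Juston et al.\ \cite{Juston} extended the LMI to residual blocks with several inner layers, on the premise that such blocks are more expressive, and tabulated slope bounds for the PyTorch activations. Their solution by Gershgorin circles produced an almost linear network that could not fit $\frac12\sin t$. This raises the question of which architectures and activations would be universal if the LMI were solved exactly.

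Without a certificate, such questions have classical answers. A continuous activation gives universal shallow networks exactly when it is not a polynomial \cite{Leshno}, and ReLU networks of width $2d$ approximate every continuous map $\R^d\to\R^d$ \cite{Hanin}. With a certificate, the first results for ReLU were negative \cite{Anil,Neumayer}. Murari et al.\ \cite{Murari1} then proved universality of 1-Lipschitz ReLU ResNets for scalar outputs, including a fixed-width variant with additional constrained linear maps. The vector-valued case was settled recently by Goujon \cite{Goujon} and Murari et al.\ \cite{Murari2}, for particular architectures of unbounded width. Depth requirements are studied in \cite{Depth}. Neither a characterization of the universal activations nor an exact minimum width appears to have been known.

\subsection{Contributions}

This paper provides both (Theorem \ref{thm:main}). The two necessary conditions are proved for the exact LMI of the whole network. They therefore apply to every parameterization that implies this LMI, whether it uses Gershgorin circles or any other eigenvalue estimate. The premise of \cite{Juston} is also resolved: for ReLU, deep inner layers add expressive power when the state dimension is between $d$ and $2d$, and add none from $2d+1$ onward.

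Two geometric ideas are borrowed. The construction moves the data along the classical continuous contraction from inputs to outputs \cite{Alexander}, which Goujon \cite{Goujon} followed using proximal maps. The data set of the lower bound modifies the simplex with flaps of Belk and Connelly \cite{Belk}, which cannot be contracted continuously in fewer than $2d$ dimensions. In dimension $2d$ a continuous contraction always exists, so a different obstruction is required. It comes from an inequality that bounds all the distance lost in a block by the distance lost on a designated set of pairs.

\section{LMI Formulation}

Let $|\cdot|$ be the Euclidean norm. Fix $m<L$ and an activation $\sigma:\R\to\R$ whose difference quotients lie in $[m,L]$. Following \cite{Juston}, a block of inner depth $n$ acts on a state $x_k\in\R^N$ by
\begin{align}
x_{k+1}=A_kx_k+B_kw_{k,n},\qquad w_{k,l}=\sigma(C_{k,l}w_{k,l-1}+b_{k,l}),\qquad w_{k,0}=x_k. \label{eq:block}
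\end{align}
The matrices and inner widths are arbitrary. A network $g:\R^d\to\R^{d'}$ consists of an affine map $x\mapsto x_0$, any number $K$ of blocks, and an affine map $x_K\mapsto g(x)$. Translations between blocks may be allowed, since they can be absorbed into later biases.

Index all neurons by $j$, with pre-activation $v_j$ and output $w_j$, and let $\Delta$ denote the difference between the values at two inputs. The weights express $\Delta v_j$ and $\Delta g$ linearly in $(\Delta x,\Delta w)$. The network is \emph{certified at level $\cL$} if there are $\lambda_j\ge0$ such that
\begin{align}
\cL^2|\Delta x|^2-|\Delta g|^2-2\sum_j\lambda_j(\Delta w_j-m\Delta v_j)(L\Delta v_j-\Delta w_j)\ge0 \label{eq:lmi}
\end{align}
when $\Delta x$ and $\Delta w$ are treated as free variables. For one block this is the LMI of \cite{Juston}. If every block satisfies its own LMI at level 1 and the two affine maps are 1-Lipschitz, summing the inequalities gives \eqref{eq:lmi} at level 1.

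Define two nondecreasing functions and a nonnegative kernel by
\begin{align*}
\psi_-(t)=\sigma(t)-mt,\qquad \psi_+(t)=Lt-\sigma(t),\qquad
\kappa(a,b)=\big(\psi_-(b)-\psi_-(a)\big)\big(\psi_+(b)-\psi_+(a)\big).
\end{align*}
If $I$ is the interval with endpoints $a,b$, write $\kappa(I)=\kappa(a,b)$. This quantity increases with $I$. Taking a square root of the quadratic form \eqref{eq:lmi} gives a vector-valued function $G$ of the input such that, for any two inputs,
\begin{align}
D(x,x'):=\cL^2|\Delta x|^2-|\Delta g|^2=|\Delta G|^2+2\sum_j\lambda_j\,\kappa\big(v_j(x),v_j(x')\big). \label{eq:loss}
\end{align}
In particular, $g$ is $\cL$-Lipschitz.

Let $\cN(N,n)$ be the class of networks certified at level 1 with state dimension $N$ and inner depth at most $n$. A class is \emph{universal} if it approximates every 1-Lipschitz map uniformly on compact sets. Other levels reduce to level 1 by scaling the output.

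A nondecreasing function $\psi$ is \emph{doubling} if there is $C\ge1$ such that, for any two adjacent intervals of equal length, its increment on one is at most $C$ times its increment on the other. The activation, together with its bounds $m$ and $L$, is \emph{doubling} if both $\psi_-$ and $\psi_+$ are.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $n\ge1$. The class $\cN(N,n)$ is universal for maps $\R^d\to\R^d$ if and only if the activation is not doubling and $N\ge2d+1$.
\end{theorem}

Sufficiency is Theorem \ref{thm:upper}. The two necessary conditions are Theorems \ref{thm:doubling} and \ref{thm:lower}.

\section{Universal LMI Solution}

\subsection{One-neuron block}

The construction uses the following block. For $m=0$ and $\psi=\psi_-$, it is a Convex Potential Layer \cite{Meunier} with one neuron.

\begin{lemma}\label{lem:one}
Let $\psi\in\{\psi_-,\psi_+\}$, $c\in\R^N$, $b\in\R$ and $\eta\ge0$, with $\eta|c|^2(L-m)\le2$. Then $z\mapsto z-\eta c\,\psi(c^\top z+b)$ is a one-neuron block certified at level 1.
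\end{lemma}
\begin{proof}
Take $(A,B)=(I+\eta mcc^\top,-\eta c)$ for $\psi_-$ and $(A,B)=(I-\eta Lcc^\top,\eta c)$ for $\psi_+$. Let $\omega$ be $\Delta w-m\Delta v$ or $L\Delta v-\Delta w$, respectively. In both cases the product in \eqref{eq:lmi} is $\omega((L-m)\Delta v-\omega)$, and
\begin{align*}
|\Delta z|^2-|\Delta z-\eta c\,\omega|^2=2\eta\,\omega\Delta v-\eta^2|c|^2\omega^2\ge\frac{2\eta}{L-m}\,\omega\big((L-m)\Delta v-\omega\big).
\end{align*}
Thus $\lambda=\eta/(L-m)$ is a certificate.
\end{proof}

A failure of doubling makes this neuron selective.

\begin{lemma}\label{lem:step}
Let $\psi$ be nondecreasing and not doubling, and let $0<\epsilon<1$. There is a function $\chi(t)=\alpha\psi(\beta t+b)+b'$ with $\alpha\beta>0$ such that $\chi(0)=1$ and $0\le\chi\le\epsilon$ on $[-1,-\epsilon]$.
\end{lemma}
\begin{proof}
Fix an integer $r\ge1/\epsilon$. Choose adjacent intervals of equal length such that one increment exceeds $\epsilon^{-r}$ times the other. Rescaling, and reflecting if necessary, gives a function $\chi_0$ of the stated form with $\chi_0(-1)=0$ and $\chi_0(1)>\epsilon^{-r}\chi_0(0)$. Hence $\epsilon\chi_0(i/r)>\chi_0((i-1)/r)$ for some $i\in\{1,\dots,r\}$. Take $\chi(t)=\chi_0(t+i/r)/\chi_0(i/r)$.
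\end{proof}

\subsection{Stacked blocks}

\begin{theorem}\label{thm:upper}
If the activation is not doubling, then for all $d,d'\ge1$, stacks of the blocks of Lemma \ref{lem:one} with $N\ge d+d'+1$ are universal for maps $\R^d\to\R^{d'}$.
\end{theorem}
\begin{proof}
Extra coordinates can be left unused, so let $N=d+d'+1$. The target and the networks are 1-Lipschitz, so it suffices to approximate the target on finitely many distinct points $x_1,\dots,x_M$, $M\ge2$. After multiplication by a factor slightly below 1, the target values $y_i$ satisfy
\begin{align*}
D_{ij}:=|x_i-x_j|^2-|y_i-y_j|^2>0\qquad(i\ne j).
\end{align*}
Let $D_{\min}$ and $D_{\max}$ be the extremes of these numbers. For small $\delta>0$ and $t\in[\delta,1-\delta]$, set
\begin{align*}
z_i(t)&=\Big(\sqrt{1-t}\,x_i,\ \sqrt t\,y_i,\ \delta\big(|x_i|^2-|y_i|^2\big)+\frac{t-\delta}{4\delta}\Big),\\
\nu_i(t)&=-\dot z_i(t)=\Big(\frac{x_i}{2\sqrt{1-t}},\ -\frac{y_i}{2\sqrt t},\ -\frac1{4\delta}\Big).
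\end{align*}
Expanding the inner product gives
\begin{align}
\ip{\nu_i(t)}{z_j(t)-z_i(t)}=-D_{ij}/4. \label{eq:exposed}
\end{align}
Each point can thus be separated from all the others by a hyperplane normal to its own velocity.

Take $\chi$ from Lemma \ref{lem:step} with $\epsilon<D_{\min}/D_{\max}$, and divide $[\delta,1-\delta]$ into steps of length $\tau$. At time $t$, apply successively for $i=1,\dots,M$ the maps
\begin{align}
z\mapsto z-\tau\,\nu_i(t)\,\chi\big(4\ip{\nu_i(t)}{z-z_i(t)}/D_{\max}\big). \label{eq:push}
\end{align}
For small $\tau$, each is a block of Lemma \ref{lem:one} followed by a translation. By \eqref{eq:exposed}, the factor $\chi$ equals 1 at $z_i(t)$ and lies in $[0,\epsilon]$ at every other $z_j(t)$. Let $\nu_{\max}=\max_{i,t}|\nu_i(t)|$. Since $\chi$ is Lipschitz, the composition sends $z_j(t)$ to within $\tau M\epsilon\nu_{\max}+O(\tau^2)$ of $z_j(t+\tau)$. The implied constant depends only on the data, $\delta$ and $\chi$.

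All the maps are 1-Lipschitz, so these errors add without amplification. The whole stack sends $z_j(\delta)$ to within $M\epsilon\nu_{\max}+O(\tau)$ of $z_j(1-\delta)$. Use the input map $x\mapsto(x,0,0)$ and output the middle component. The point $(x_j,0,0)$ is within $O(\sqrt\delta)$ of $z_j(\delta)$, and the middle component of $z_j(1-\delta)$ is within $O(\delta)$ of $y_j$, with constants depending only on the data. Choosing $\delta$, then $\epsilon$, then $\tau$ small completes the proof.
\end{proof}

\section{Activation Constraint}

The results of this section use only \eqref{eq:loss}. They place no restriction on the state dimension, the inner depth or the number of neurons.

\subsection{Doubling activations}

\begin{theorem}\label{thm:doubling}
Let the activation be doubling with constant $C$, and let $Q=(1+C)^2$. Every network $g:\R\to\R$ certified at level 1 differs from $|t|$ by at least $3/(8Q)$ at one of the points $-1,0,1$. Hence certified networks are not universal for any $d,d'\ge1$.
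\end{theorem}
\begin{proof}
For all real $a,b,c$,
\begin{align}
\kappa(a,c)\le Q\big(\kappa(a,b)+\kappa(b,c)\big). \label{eq:quasi}
\end{align}
If $b$ is not between $a$ and $c$, this follows from monotonicity. Otherwise, each of $\psi_\pm$ increases on the whole interval by at most $1+C$ times its increment on the longer of the two parts. Squared Euclidean distances also satisfy \eqref{eq:quasi}, since $Q\ge2$. By \eqref{eq:loss},
\begin{align*}
D(-1,1)\le Q\big(D(-1,0)+D(0,1)\big).
\end{align*}
Let $\epsilon$ be the largest of the three errors, which may be assumed to be at most $1/2$. Then $D(-1,1)\ge4-4\epsilon^2\ge3$ and $D(0,\pm1)\le1-(1-2\epsilon)^2\le4\epsilon$. Thus $3\le8Q\epsilon$. Restriction to one input and one output coordinate preserves \eqref{eq:lmi}, which gives the last claim.
\end{proof}

\subsection{Larger Lipschitz bounds}

For the doubling activations used in practice, raising $\cL$ does not repair this failure. Call the activation \emph{tame} if there are a nonempty finite set $Z\subset\R$ and a constant $C'$ such that, outside $Z$, $\sigma$ is twice continuously differentiable and
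\begin{align}
\psi_\pm'(t)>0,\qquad |\sigma''(t)|\dist(t,Z)\le C'\psi_\pm'(t). \label{eq:tame}
\end{align}

\begin{theorem}\label{thm:sine}
Let the activation be doubling and tame. For every $\cL$ there is a compact interval on which $\frac12\sin t$ is not a uniform limit of networks certified at level $\cL$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$ with $2\epsilon\cL^2<1/\pi^2$.

\emph{Step 1: comparison with a square.} Let $\Theta(t)=\int_0^t\sqrt{\psi_-'\psi_+'}$. For an interval $I$ with endpoints $a\ne b$, write $\Delta\Theta=\Theta(b)-\Theta(a)$. By Cauchy--Schwarz, $(\Delta\Theta)^2\le\kappa(I)$. In the other direction, there is $H\ge1$, depending only on $\epsilon$ and the activation, such that
\begin{align}
\kappa(I)\le(\Delta\Theta)^2\Big(1+\epsilon+H\sum_{z\in Z}\mathbf 1\big\{|\Theta(a)-\Theta(z)|\le H|\Delta\Theta|\big\}\Big). \label{eq:flat}
\end{align}
To see this, note that by \eqref{eq:tame} the functions $\log\psi_\pm'$ vary by at most $C'\delta$ on $I$ whenever $|I|\le\delta\dist(I,Z)$. For such intervals, $\kappa(I)\le e^{2C'\delta}(\Delta\Theta)^2$. Fix $\delta>0$ with $e^{2C'\delta}\le1+\epsilon$.

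For any other interval $I$, some $z\in Z$ lies within $|I|/\delta$ of it. Cut $I$ into $|Z|+1$ equal parts, choose one whose interior misses $Z$, and let $I'$ be its middle third. Then $|I'|\le\dist(I',Z)$, so $\kappa(I')\le e^{2C'}(\Delta\Theta)^2$. The smallest interval $I''$ containing $I$ and $z$ has length at most a constant times $|I'|$. Doubling therefore gives $\kappa(I'')\le H(\Delta\Theta)^2$ for a suitable $H\ge1$. Both $\kappa(I)$ and $(\Theta(a)-\Theta(z))^2$ are at most $\kappa(I'')$, which proves \eqref{eq:flat}.

\emph{Step 2: the exceptional intervals.} For a kernel $F$ and a function $u$ on $[0,1]$, define
\begin{align*}
\mathcal A_\ell(F)=2^\ell\sum_{i=0}^{2^\ell-1}F\big(i2^{-\ell},(i+1)2^{-\ell}\big),\qquad E_\ell(u)=\mathcal A_\ell(|\Delta u|^2).
\end{align*}
Let $s_\ell$ be the step function of the difference quotients of $u$ on the dyadic intervals of level $\ell$. Coarser quotients are averages of finer ones, so $E_\ell=\int|s_\ell|^2$ and $E_\ell-E_{\ell-r}=\int|s_\ell-s_{\ell-r}|^2\ge0$.

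Let $v:[0,1]\to\R$ be arbitrary, let $u=\Theta\circ v$, and fix $z\in Z$. Let $B_\ell$ be the union of the level-$\ell$ intervals whose left endpoint $t$ satisfies $|u(t)-\Theta(z)|\le H2^{-\ell}|s_\ell|$. Consider an interval $J$ of level $\ell-r$, on which $s_{\ell-r}=\alpha$.

Suppose first that $|s_\ell-\alpha|<|\alpha|/2$ throughout $J$. Then the grid values of $u$ in $J$ are monotone, with gaps of at least $2^{-\ell}|\alpha|/2$. The left endpoints that contribute to $B_\ell$ have values in a window of length $3H2^{-\ell}|\alpha|$, so there are at most $6H+1$ of them. Hence $\int_{B_\ell\cap J}s_\ell^2\le16H2^{-r}\alpha^2|J|$.

Otherwise $\int_J(s_\ell-\alpha)^2\ge2^{-\ell}\alpha^2/4$, which gives $\int_Js_\ell^2\le2^{r+3}\int_J(s_\ell-\alpha)^2$. Summing over $J$,
\begin{align*}
\int_{B_\ell}s_\ell^2\le16H2^{-r}E_{\ell-r}(u)+2^{r+3}\big(E_\ell(u)-E_{\ell-r}(u)\big).
\end{align*}

\emph{Step 3: averaging over scales.} Let $F(t,t')=\kappa(v(t),v(t'))$ and $T>r$. By \eqref{eq:flat} and Step 2,
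\begin{align*}
\frac1{T-r}\sum_{\ell=r}^{T-1}\mathcal A_\ell(F)\le\Big(1+\epsilon+H|Z|\Big(16H2^{-r}+\frac{r2^{r+3}}{T-r}\Big)\Big)E_T(u)\le(1+2\epsilon)\mathcal A_T(F),
\end{align*}
provided $r$ and then $T$ are chosen large. These choices do not depend on $v$. The inequality between the two outer terms also holds for $F=|\Delta G|^2$, so by \eqref{eq:loss} it holds for $D$. Since $\mathcal A_\ell(D)=\cL^2-E_\ell(g)$, every network $g:\R\to\R$ certified at level $\cL$ satisfies
\begin{align}
E_T(g)-E_{T-1}(g)\le2\epsilon\cL^2<1/\pi^2. \label{eq:energy}
\end{align}
This bound passes to uniform limits. Let $R=2^{T-1}\pi$. The rescaling $g(t)\mapsto g(Rt)/R$ preserves the certified level. It turns $\frac12\sin t$ on $[0,R]$ into a function on $[0,1]$ with $E_{T-1}=0$ and $E_T=1/\pi^2$, which violates \eqref{eq:energy}.
\end{proof}

\subsection{PyTorch activations}

Table \ref{tab:act} classifies the continuous deterministic activations listed in \cite{Juston}, with default parameters and exact slope bounds.

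\begin{table}[ht]
\centering
\caption{Universality of certified networks by activation function}
\label{tab:act}
\begin{tabular}{|p{8cm}|l|c|}
\hline
\textbf{Activation} & \textbf{Reason} & \textbf{Universal}\\ \hline
ReLU, ReLU6, LeakyReLU, PReLU, ELU, CELU, SELU, Softplus, Sigmoid, LogSigmoid, Hardsigmoid, Tanh, Hardtanh, Softsign & $\psi_-$ bounded on a half-line & yes\\ \hline
Softshrink, Tanhshrink & $\psi_+$ bounded & yes\\ \hline
Hardswish & $\psi_-$ not doubling at $-3$ & yes\\ \hline
GELU, SiLU, Mish & doubling and tame & no\\ \hline
\end{tabular}
\end{table}

For the first two rows, suppose that $\psi$ is nonconstant and has a finite limit at $-\infty$, and choose $t$ with $\psi(t)>\psi(-\infty)$. As $h\to\infty$, the increment on $[t-2h,t-h]$ tends to zero, while the increment on $[t-h,t]$ does not. A finite limit at $+\infty$ is symmetric. For Hardswish, $m=-1/2$, and for small $h$ the increments of $\psi_-$ on $[-3-h,-3]$ and $[-3,-3+h]$ are $h/2$ and $h^2/6$.

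The activations in the last row are real analytic, $\sigma'$ tends to 0 and 1 at $-\infty$ and $+\infty$, and $\sigma''$ decays exponentially. Moreover, $\sigma(t)$ tends to zero from below at $-\infty$, and $\sigma(t)-t$ does so at $+\infty$. Any valid bounds therefore have $m<0$ and $L>1$. Each of $\psi_\pm'$ thus has positive limits and finitely many zeros $z$, of finite orders $k_z$. This gives \eqref{eq:tame}, with $Z$ consisting of all these zeros and the origin. It also shows that the increment on an interval $I$ is comparable to $|I|\prod_z\min\{1,\dist(z,I)+|I|\}^{k_z}$, which implies doubling.

\section{State Dimension Constraint}

Throughout this section $d\ge2$, and all constants depend only on $d$. The activation is arbitrary and may even differ between neurons.

\subsection{Rigid data set}

Let $e_0,\dots,e_d\in\R^d$ be the vertices of a regular simplex, with $|e_i|^2=d$, $\ip{e_i}{e_j}=-1$ for $i\ne j$, and $\sum_ie_i=0$. Let $\theta=d-\sqrt{d^2-1}$, so that $1+\theta^2=2d\theta$ and $0<\theta<1/d$. Consider
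\begin{align*}
p\in\{e_i\}_i\cup\{-\theta e_i\}_i,\qquad q\in\{-e_j\}_j\cup\{\theta e_j\}_j\cup\{0\},\qquad S(p,q)=h(p)+h(q)-\ip pq,
\end{align*}
where $h(\pm e_i)=1/2$, $h(\pm\theta e_i)=\theta^2/2$ and $h(0)=-\theta^2/2$. The values of $S$ are
\begin{align*}
\begin{array}{c|ccc}
 & q=-e_j & q=\theta e_j & q=0\\ \hline
p=e_i & (d+1)\delta_{ij} & \theta(d+1)(1-\delta_{ij}) & (1-\theta^2)/2\\
p=-\theta e_i & \theta(d+1)(1-\delta_{ij}) & \theta^2(d+1)\delta_{ij} & 0
\end{array}
\end{align*}
Call $p$ and $q$ \emph{incident} if $S(p,q)=0$, and let $X$ be the set of incident pairs, called \emph{samples}. A sample has input $x=p+q$ and label $y=p-q$. For two samples $(p,q)$ and $(p',q')$,
\begin{align}
|\Delta x|^2-|\Delta y|^2=4\ip{\Delta p}{\Delta q}=4\big(S(p,q')+S(p',q)\big)\ge0. \label{eq:slack}
\end{align}
Kirszbraun's theorem \cite{Kirszbraun} states that a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. Let $f:\R^d\to\R^d$ be such an extension of $x\mapsto y$. A pair of samples is \emph{tight} if \eqref{eq:slack} vanishes. In particular, two samples that share $p$ or share $q$ form a tight pair.

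\begin{lemma}\label{lem:rigid}
Let $F$ map $X$ into a Euclidean space, with $|\Delta F|=|\Delta x|$ on all tight pairs. Then there is $s\in[0,1]$ such that $|\Delta F|^2=(1-s)|\Delta x|^2+s|\Delta y|^2$ on all pairs.
\end{lemma}
\begin{proof}
If $p$ and $p'$ are both incident to $q$ and $q'$, the four samples are pairwise tight. Distance-preserving maps preserve affine relations, so
\begin{align}
F(p,q)-F(p,q')=F(p',q)-F(p',q'). \label{eq:rect}
\end{align}
Define successively $V(0)=0$, $U(-\theta e_i)=F(-\theta e_i,0)$, and
\begin{align*}
V(\theta e_j)&=F(-\theta e_i,\theta e_j)-U(-\theta e_i)\quad(i\ne j),\\
V(-e_j)&=F(-\theta e_j,-e_j)-U(-\theta e_j),\qquad U(e_i)=F(e_i,\theta e_i)-V(\theta e_i).
\end{align*}
By \eqref{eq:rect}, $V(\theta e_j)$ does not depend on $i$. Then $F(p,q)=U(p)+V(q)$ on $X$. This holds by definition except at $(e_i,-e_j)$, where it follows from \eqref{eq:rect} with $p'=-\theta e_j$ and $q'=\theta e_i$.

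The map $U$ preserves the distance between any two points incident to a common $q$. Since $d\ge2$, this covers every pair except $\{e_i,-\theta e_i\}$. Hence $U(e_i)=a+U_0e_i$ and $U(-\theta e_j)=a'-\theta U_1e_j$ for linear isometries $U_0,U_1$, and
\begin{align*}
|a-a'+U_0e_i+\theta U_1e_j|^2=|e_i+\theta e_j|^2\qquad(i\ne j).
\end{align*}
Summing over all $i\ne j$ and using $\sum_ie_i=0$ gives
\begin{align*}
d(d+1)|a-a'|^2+\theta\sum_i|U_0e_i-U_1e_i|^2=0.
\end{align*}
Thus $U(p)=a+U_0p$ for all $p$. The same argument gives $V(q)=b+V_0q$ for $q\ne0$, with $V_0$ a linear isometry. Summing $|V(0)-V(\theta e_j)|^2=|\theta e_j|^2$ over $j$ gives $V(0)=b$ as well. Therefore
\begin{align*}
|\Delta F|^2=|\Delta p|^2+|\Delta q|^2+2\ip{\Delta p}{U_0^\top V_0\Delta q}.
\end{align*}
For $i,k\ne j$, the samples $(-\theta e_i,0)$ and $(-\theta e_k,\theta e_j)$ form a tight pair, so $U_0^\top V_0e_j$ is orthogonal to $e_i-e_k$. These differences span $e_j^\perp$, so $U_0^\top V_0e_j=c_je_j$. Since $\sum_jc_je_j=0$, all $c_j$ equal one number $c\in[-1,1]$. Take $s=(1-c)/2$.
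\end{proof}

Real functions on $X$ are considered modulo constants, with the Euclidean norm $\|v\|^2=\sum(\Delta v)^2$, summed over all pairs of samples. Let $\cE$ be the subspace of functions $\ip\alpha p+\ip\beta q$. It is spanned by the coordinates of $x$ and $y$.

\begin{lemma}\label{lem:cover}
The space $\cE$ has dimension $2d$, and every nonzero $v\in\cE$ has the following properties.
\begin{enumerate}
\item Every sample belongs to a tight pair on which $\Delta v\ne0$.
\item Every $t\in(\min v,\max v)$ lies strictly between the two values of $v$ on some tight pair.
\end{enumerate}
\end{lemma}
\begin{proof}
The points $p$ incident to a given $q$ affinely span $\R^d$. For $q=0$ this is clear. For $q=-e_j$, $d$ of them span the hyperplane $\ip p{e_j}=-1$, and the remaining one has $\ip p{e_j}=-\theta d\ne-1$. For $q=\theta e_j$, the corresponding values are $\theta$ and $d$. Symmetrically, the points $q$ incident to a given $p$ affinely span $\R^d$. This proves the first property whenever $(\alpha,\beta)\ne0$, and hence also $\dim\cE=2d$.

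Suppose that the second property fails at $t$. The map $(p,q)\in\R^{2d}$ satisfies the conclusion of Lemma \ref{lem:rigid} with $s=1/2$. Reflect the samples with $v<t$ in the hyperplane $v=t$. This shortens exactly the pairs that lie strictly on opposite sides. Such pairs exist, and none is tight. By Lemma \ref{lem:rigid}, the new configuration has $s>1/2$, so every non-tight pair was shortened. The graph of non-tight pairs is therefore bipartite. However, by \eqref{eq:slack} it contains the triangle $(e_0,-e_1)$, $(e_1,-e_2)$, $(e_2,-e_0)$.
\end{proof}

\subsection{Single neuron}

For a nonnegative function $D$ on pairs of samples, let $\all(D)$ and $\tight(D)$ be its sums over all pairs and over tight pairs. The next lemma shows that a neuron whose input is close to $\cE$ can be nonlinear only by shortening tight pairs.

\begin{lemma}\label{lem:neuron}
There are $\gamma\in(0,1)$ and $C_0$ with the following property. Let $v:X\to\R$ satisfy $\dist(v,\cE)\le\gamma\|v\|$. Let $\phi:\R\to\R$ be 1-Lipschitz, $u=\phi\circ v$ and $D_v=(\Delta v)^2-(\Delta u)^2$. Then
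\begin{align*}
\|v\|\,\min\{\|u-v\|,\|u+v\|\}\le C_0\tight(D_v).
\end{align*}
\end{lemma}
\begin{proof}
By rescaling and shifting, assume that $\|v\|=1$ and that $v$ has mean zero. By compactness of the unit sphere of $\cE$, it suffices to treat $v$ in a neighborhood of a fixed unit vector $v_0\in\cE$.

To each tight pair with $\Delta v_0\ne0$, assign the interval between its two values of $v$. For $v=v_0$, Lemma \ref{lem:cover} shows that any two of these intervals are linked by a chain of overlaps of positive length. Hence there is $c>0$ such that, for all $v$ near $v_0$, these intervals and overlaps have length at least $c$. Their union is an interval, and it contains $v(X)$ by the first property in Lemma \ref{lem:cover}.

Let $\mu_\pm(I)\ge0$ be the increment of $t\pm\phi(t)$ on $I$, and let $\tau=\tight(D_v)$. For every interval, $\mu_+(I)+\mu_-(I)=2|I|$. For an assigned interval, $\mu_+(I)\mu_-(I)\le\tau$, so one of the two increments is at most $\tau/c$.

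Suppose that $\tau<c^2$. Then the small increment has the same sign on consecutive intervals of a chain, since otherwise their overlap would have $\mu_++\mu_-<2c$. One of the functions $t\pm\phi(t)$ therefore varies by $O(\tau/c)$ on $v(X)$, as required. If $\tau\ge c^2$, use $\|u\pm v\|\le2\le2\tau/c^2$.
\end{proof}

\subsection{Single block}

Let $z$ and $z'$ be vector-valued functions on $X$. Say that $z'$ follows from $z$ by a \emph{step of depth $n$} if there are vector-valued functions $u,v$ on $X$ with
\begin{align}
(\Delta z',\Delta v)=\Omega(\Delta z,\Delta u),\qquad u_j=\phi_j(v_j). \label{eq:normal}
\end{align}
Here $\Omega$ is a matrix of spectral norm at most 1, and each $\phi_j$ is 1-Lipschitz. The indices $j$ are divided into at most $n$ layers, and the row of $\Omega$ giving $\Delta v_j$ involves only $\Delta z$ and earlier layers of $\Delta u$. The following decomposition uses dynamic programming, as in \cite{Pauli}.

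\begin{lemma}\label{lem:normal}
For $g\in\cN(N,n)$, there is a sequence of steps of depth $n$ from $z_0=x$ to $z_{K+2}=g(x)$ in which $z_1,\dots,z_{K+1}$ take values in $\R^N$.
\end{lemma}
\begin{proof}
Set $\hat v_j=\sqrt{2\lambda_j}\,\frac{L-m}2v_j$ and $\hat u_j=\sqrt{2\lambda_j}\,(w_j-\frac{L+m}2v_j)$. Then $\hat u_j$ is a 1-Lipschitz function of $\hat v_j$, and \eqref{eq:lmi} becomes
\begin{align*}
|\Delta x|^2+\sum_j\big((\Delta\hat u_j)^2-(\Delta\hat v_j)^2\big)\ge|\Delta g|^2.
\end{align*}
The quantities $\Delta w_j-\frac{L+m}2\Delta v_j$ can replace the $\Delta w_j$ as free variables, because the substitution is triangular.

Let $\Phi_k$ be the left side with the sum restricted to the first $k$ blocks. Setting all later $\Delta\hat u_j$ to zero shows that $\Phi_k\ge0$. Its minimum over the free variables that produce a given $\Delta x_k$ is thus a positive semidefinite form on the subspace of attainable $\Delta x_k$. Write this form as $|P_k\Delta x_k|^2$ with $P_k\in\R^{N\times N}$. By definition of the minimum, the variables of the next block satisfy
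\begin{align*}
|P_{k+1}\Delta x_{k+1}|^2+|\Delta\hat v|^2\le|P_k\Delta x_k|^2+|\Delta\hat u|^2.
\end{align*}
Hence $(P_{k+1}\Delta x_{k+1},\Delta\hat v)$ is a linear function of $(P_k\Delta x_k,\Delta\hat u)$ of norm at most 1, which is extended by zero on the orthogonal complement of its domain. Discard the indices with $\lambda_j=0$. The remaining $\Delta\hat u_j$ vary independently of each other and of $\Delta x_k$, so the layer structure is retained.

Finally, $|P_0\Delta x_0|\le|\Delta x|$ and $|\Delta g|\le|P_K\Delta x_K|$ give two steps without neurons. Take $z_{k+1}=P_kx_k$.
\end{proof}

Call a subspace $W$ of functions \emph{admissible} if $\dist(w,\cE)\le\frac\gamma2\|w\|$ for all $w\in W$. For a vector-valued function $z$, let $\rho_W(z)$ be the sum of the squared distances of its coordinates from $W$. Applying a matrix of spectral norm at most 1 to $z$ does not increase $\rho_W(z)$.

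\begin{theorem}\label{thm:block}
There is a constant $C_1$ such that, for every admissible $W$ and every step of depth $n$, the loss $D=|\Delta z|^2-|\Delta z'|^2$ is nonnegative and satisfies
\begin{align*}
\all(D)\le(1+C_1)^{n+1}\big(\tight(D)+\rho_W(z)\big).
\end{align*}
\end{theorem}
\begin{proof}
Every neuron $u=\phi\circ v$, with arbitrary $v$, satisfies
\begin{align}
\all(D_v)+\rho_W(u)\le C_1\big(\tight(D_v)+\rho_W(v)\big). \label{eq:each}
\end{align}
Indeed, if $\dist(v,W)>\frac\gamma2\|v\|$, the left side is at most $\|v\|^2\le4\rho_W(v)/\gamma^2$. Otherwise $\dist(v,\cE)\le\gamma\|v\|$, and Lemma \ref{lem:neuron} applies. For the minimizing sign, both $\all(D_v)=\|v\|^2-\|u\|^2$ and $\|u\pm v\|^2$ are at most $2\|v\|\|u\pm v\|\le2C_0\tight(D_v)$. Together with $\rho_W(u)\le2\rho_W(v)+2\|u\pm v\|^2$, this gives \eqref{eq:each}.

By \eqref{eq:normal}, $D=\sum_jD_{v_j}+|\Delta G|^2$, where $G=(I-\Omega^\top\Omega)^{1/2}(z,u)$. Regard the coordinates of $G$ as the pre-activations of a layer $n+1$ with $\phi=0$. Let $r_l$ be the sum of $\tight(D)$, $\rho_W(z)$ and the $\rho_W(u_j)$ of the first $l$ layers.

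The pre-activations of layer $l$ are obtained from $z$ and the earlier outputs by a matrix of norm at most 1. Summed over this layer, the right side of \eqref{eq:each} is therefore at most $C_1r_{l-1}$. Thus $r_l\le(1+C_1)r_{l-1}$, and
\begin{align*}
\all(D)\le\sum_{l=1}^{n+1}C_1r_{l-1}\le(1+C_1)^{n+1}r_0,
\end{align*}
which is the claim.
\end{proof}

\subsection{Full network}

\begin{theorem}\label{thm:lower}
There is $c=c(d)>0$ such that, for all $n\ge1$ and $N\le2d$, every $g\in\cN(N,n)$ satisfies $\max_X|g(x)-f(x)|\ge c^{\,n}$.
\end{theorem}
\begin{proof}
Let $\epsilon$ be this maximum, which may be assumed to be at most 1. Take the steps of Lemma \ref{lem:normal}, with losses $D_k=|\Delta z_k|^2-|\Delta z_{k+1}|^2\ge0$. Since $|\Delta x|=|\Delta y|$ on tight pairs, telescoping gives
\begin{align}
\sum_k\tight(D_k)=O(\epsilon). \label{eq:budget}
\end{align}

For a vector-valued $F$ on $X$, let $\cG_F=\sum_iF_i\otimes F_i$, an operator on the functions modulo constants. It determines, and is linearly determined by, the squared distances $|\Delta F|^2$. Its trace is $\all(|\Delta F|^2)$, and its range is the span of the coordinates of $F$. Put $\cG(s)=(1-s)\cG_x+s\cG_y$, whose range lies in $\cE$.

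The \L{}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} states that, if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^a$ for some $C$ and $a\in(0,1]$. Apply it on the set $\{\cG_F:|\Delta F|\le|\Delta x|\}$, with $f_1=\tight(|\Delta x|^2-|\Delta F|^2)$ and $f_2$ the distance to the segment $\{\cG(s):0\le s\le1\}$. Its hypothesis is Lemma \ref{lem:rigid}.

Define $s_k$ by $\operatorname{tr}\cG_{z_k}=\operatorname{tr}\cG(s_k)$, which is possible because $\operatorname{tr}\cG_x>\operatorname{tr}\cG_y$. By \eqref{eq:budget}, uniformly in $k$,
\begin{align}
\cG_{z_k}=\cG(s_k)+O(\epsilon^a). \label{eq:near}
\end{align}
The numbers $s_k$ increase from 0 to $1+O(\epsilon)$, and $s_{k+1}-s_k$ is a fixed multiple of $\all(D_k)$. Let $\Gamma=(1+C_1)^{n+1}$, and suppose that $\Gamma\epsilon^a$ is below a sufficiently small constant.

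First take $W=\cE$. By \eqref{eq:near}, $\rho_W(z_k)=O(\epsilon^a)$. Theorem \ref{thm:block} then gives $s_{k+1}-s_k=O(\Gamma\epsilon^a)\le1/4$ for every $k$. The steps that start at some $s_k\in[1/4,3/4]$ must therefore advance $s$ by at least $1/4$ in total.

For such a step, $\cG(s_k)$ has range $\cE$, and its $2d$ nonzero eigenvalues are bounded below by a positive constant. The operator $\cG_{z_k}$ has rank at most $N\le2d$. By \eqref{eq:near}, it has rank exactly $2d$, and its nonzero eigenvalues are also bounded below. Let $W_k$ be its range. Every $w\in W_k$ equals $\cG_{z_k}w'$ with $\|w'\|=O(\|w\|)$, and so lies within $O(\epsilon^a)\|w\|$ of $\cG(s_k)w'\in\cE$.

Thus $W_k$ is admissible and $\rho_{W_k}(z_k)=0$. Theorem \ref{thm:block} now gives
\begin{align*}
s_{k+1}-s_k=O\big(\Gamma\tight(D_k)\big).
\end{align*}
By \eqref{eq:budget}, these steps advance $s$ by only $O(\Gamma\epsilon)<1/4$ in total, a contradiction. Hence $\Gamma\epsilon^a$ is bounded below by a positive constant, which proves the theorem.
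\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Width and inner depth}

Let $\sigma$ now be the ReLU, with $(m,L)=(0,1)$. A feedforward network is \emph{spectrally normalized} if all its weight matrices have spectral norm at most 1. Its width is the size of its largest hidden layer.

\begin{corollary}\label{cor:width}
For $d\ge2$, spectrally normalized ReLU networks of width at most $N$ and arbitrary depth are universal for maps $\R^d\to\R^d$ if and only if $N\ge2d+1$.
\end{corollary}
\begin{proof}
The inequality
\begin{align}
2\ip{\Delta w}{\Delta v-\Delta w}\le|\Delta v|^2-|\Delta w|^2 \label{eq:relu}
\end{align}
shows that each layer is a certified block with $A=0$, $B=I$ and all $\lambda_j=1$. Necessity thus follows from Theorem \ref{thm:lower}.

For sufficiency, replace \eqref{eq:push} by the projection onto the half-space $\{z:\ip{\nu_i}{z-z_i+\tau\nu_i}\le0\}$. For small $\tau$, \eqref{eq:exposed} shows that it moves $z_i$ to $z_i-\tau\nu_i$ and fixes $z_j$ and $z_j-\tau\nu_j$ for $j\ne i$. The rest of the proof of Theorem \ref{thm:upper} is unchanged. On a compact set, such a projection equals $z\mapsto Q^\top(\sigma(Qz+b)-b)$, where $Q$ is orthogonal and all but one of the biases are large, as in \cite{Goujon}. Merging consecutive affine maps gives the required network.
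\end{proof}

\begin{corollary}
Let $d\ge2$ and $n\ge1$. There is a single ReLU block on $\R^d$, certified at level 1, that cannot be approximated uniformly on compact sets by $\cN(2d,n)$. Every block on $\R^d$ certified at level 1 can be so approximated by $\cN(2d+1,1)$.
\end{corollary}
\begin{proof}
By Corollary \ref{cor:width}, some spectrally normalized network is within $c^{\,n}/2$ of $f$ on the samples. Up to its output bias, it is one block \eqref{eq:block} with $A=0$, and summing \eqref{eq:relu} over its layers certifies it. Theorem \ref{thm:lower} gives the first claim, and Theorem \ref{thm:upper} gives the second.
\end{proof}

\section{Conclusion}

This paper showed that two conditions decide whether LMI-certified residual networks of bounded inner depth are universal for maps $\R^d\to\R^d$, $d\ge2$. The activation must fail to be doubling, and the state must have at least $2d+1$ coordinates. When both hold, one-neuron blocks with a closed-form constraint suffice. When either fails, no improved solution of the LMI \eqref{eq:lmi} restores universality.

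The negative results concern certificates built from global slope bounds and diagonal multipliers, and do not exclude certificates that use more information about the activation. The construction is an approximation result and gives no guarantee for training. For maps $\R^d\to\R^{d'}$ with $d\ne d'$, the characterization of activations remains exact. When $d,d'\ge2$, the minimum state dimension then lies between $2\min\{d,d'\}+1$ and $d+d'+1$, and its exact value is left open.

\end{document}
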